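# Quasi-polynomially many cuts suffice for smoothed bilevel integer programs with few resource constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of disjunctive cuts, or scoops, needed to solve a bilevel integer linear program. The lower level has $n$ variables, $m$ resource constraints, and variable bounds that the upper level may control. The problem is $\Sigma_2^p$-hard already for $m=1$. We study a scoop that takes a step and projects it onto the variable bounds. Fix $m$, and let the lower level objective and resource coefficients be independent random numbers in $[-1,1]$ with densities bounded by a constant. With probability at least $1-1/n$, one list of $2^{O(\log^3 n)}$ projected scoops enforces lower level optimality exactly. The list works for every upper level, even one chosen after the coefficients are seen, and the variables may be unbounded. The same bound holds in the worst case if the resource coefficients are polynomially bounded integers. The scoops are polyhedra for a binary lower level and are piecewise linear in general. In the same random model, the main loop of the original watermelon algorithm generates at most $2^{\tilde O(n^{1/3})}$ scoops. For uniform coefficients and suitable upper levels, the exponent $1/3$ is attained, and cuts based on improving solutions require $2^{\Omega(n)}$. All bounds count cuts, not the time spent on the relaxations.

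**Key words.** bilevel optimization, cutting plane, smoothed analysis, test set

**AMS subject classifications.** 90C10, 90C60, 68Q87

## 1. Introduction

We consider the bilevel integer linear programming (BILP) problem in the following form:

$$\max_{x,y}\ c_1^\top x+c_2^\top y \tag{1.1}$$

$$\text{s.t. } A_1x+B_1y\le b_1,\quad x\in\mathbb Z^{n_1}, \tag{1.2}$$

$$y\in\arg\max_{\tilde y}\{d^\top\tilde y:\ B\tilde y\le\beta(x);\ l(x)\le\tilde y\le u(x);\ \tilde y\in\mathbb Z^n\}. \tag{1.3}$$

Here $B\in\mathbb R^{m\times n}$, the function $\beta$ is affine, and each entry of $l$ and $u$ is an integer-valued affine function or is infinite. We call the rows of $B$ *resource constraints*, and we assume $n\ge2$ and $1\le m\le n$. The lower level is *binary* if $l(x)\ge0$ and $u(x)\le\mathbf 1$ for all admissible $x$. Knapsack interdiction, in which the upper level decides which items are available, is a binary case with $m=1$. It is $\Sigma_2^p$-hard [6].

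Many exact algorithms solve a single level relaxation, remove a set of bilevel infeasible solutions, and repeat. Wang and Xu [21] call such a set a *scoop*. Their watermelon algorithm builds it from an improving direction of the lower level, whereas their earlier algorithm [22] uses an improving solution. They found directions more effective in experiments and proposed exploring other scoops. We ask how many scoops each design needs, and whether another design needs far fewer.

Our main setting is smoothed analysis [17], in the model of [5]. For $\phi\ge1$, the lower level is *$\phi$-smooth* if the entries of $d$ and $B$ are independent random variables in $[-1,1]$, each with a density at most $\phi$. For example, an adversary may choose an interval of length $1/\phi$ for each entry, from which the entry is drawn uniformly. Nothing else is random. The upper level and the functions $\beta,l,u$ may be chosen after $d$ and $B$ are revealed.

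Table 1 summarizes the results. The main one is in the last row. If a step may overshoot the variable bounds and is then projected back, quasi-polynomially many scoops give an exact single level description of the BILP.

**Table 1.** *Number of scoops for fixed $m$ and $\phi$, with probability tending to one. Upper bounds hold for every $\phi$-smooth distribution and all upper levels at once. Lower bounds hold for coefficients uniform on $[0,1]$ and a suitable interdiction upper level.*

| Scoop built from | Lower bound | Upper bound |
|---|---|---|
| an improving solution [22] | $2^{\Omega(n)}$ (Theorem 8.1) | $2^n$ (trivial, binary case) |
| an improving direction [21] | $2^{\Omega(n^{1/3})}$ (Theorem 8.1) | $2^{O(n^{1/3}\log^{4/3}n)}$ (Theorem 7.3) |
| a projected step | | $2^{O(\log^3n)}$ (Theorem 6.2) |

## 2. Literature review

The termination proof in [21] rests on Dickson's lemma and gives no bound on the number of scoops. Fischetti et al. [10] derived intersection cuts from both improving solutions and improving directions. These cuts are studied further in [4, 19], where directions are reported to be the strongest in practice. Shi, Prokopyev, and Ralphs [16] obtained a hierarchy of relaxations by using only short directions. Sugishita and Carvalho [18] used test sets to show that rational BILP lies in $\Sigma_2^p$ without boundedness assumptions. Test sets [15] can be exponentially large, and we know of no earlier smoothed bound on their size.

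The closest precursor of our scoop is the interdiction cut [11]. It restricts a lower level solution to the available items, which is a projection. However, that solution must be feasible before the projection. We drop this requirement, and Theorem 8.1 shows that doing so is essential.

Single level integer programs with few constraints are well understood on random and smoothed data [5, 7, 14]. In particular, for fixed $m$ the expected number of Pareto optimal binary solutions is polynomial [5, 13]. This bounds the number of improving solutions needed when $l$ and $u$ are fixed in advance. It does not cover (1.3), where the upper level selects among exponentially many subproblems after seeing the data. For small integer coefficients, dynamic programming already solves the lower level efficiently. Our contribution in that case concerns only the number of cuts.

We borrow several tools. Lemma 4.3 is the disambiguation argument of Alon, Hanneke, Holzman, and Moran [2] from learning theory, applied to lower level optima. Lemma 4.1 is the pigeonhole argument behind sparsity bounds for integer programs [1, 9]. We also use dissociated sets [20], maximum volume bases [3], and an idea related to differencing [12].

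## 3. Prerequisite

Logarithms are binary, $\|\cdot\|$ is the maximum norm, and $a^+$ is the positive part of $a$. Vector inequalities, including strict ones, hold in every coordinate. We write $z\sqsubseteq h$ if each $z_i$ lies between $0$ and $h_i$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute from here on. Put

$$D=m+1,\qquad \Lambda=\log(2\phi n),\qquad M=\begin{bmatrix}-d^\top\\ B\end{bmatrix}=[a_1\ \cdots\ a_n]\in\mathbb R^{D\times n}.$$

Let $\mathcal L(x)$ denote the lower level problem in (1.3). Let $\mathcal W$ be the set of integer pairs $(x,y)$ that satisfy (1.2) and have $y$ feasible for $\mathcal L(x)$. Following [21], a point of $\mathcal W$ is a *seed* if $y$ is not optimal for $\mathcal L(x)$.

Each of our scoops comes from a rule that proposes a response $y'$ to $(x,y)$. The scoop consists of the points of $\mathcal W$ at which $y'$ is feasible for $\mathcal L(x)$ and $d^\top y'>d^\top y$. It therefore contains only seeds. For integer vectors $\hat y$ and $h$, we consider three rules:

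- The *solution scoop* uses $y'=\hat y$.
- The *direction scoop* uses $y'=y+h$.
- The *projected scoop* $\mathcal C(h)$ uses $y'=\min\{u(x),\max\{l(x),y+h\}\}$.

The complement of $\mathcal C(h)$ in $\mathcal W$ is the multiway disjunction

$$d^\top y\ge d^\top y'\quad\text{or}\quad (By')_j>\beta_j(x)\ \text{ for some } j\in\{1,\dots,m\}. \tag{3.1}$$

In general, each $y'_i$ is a minimum or maximum of two affine functions. For a binary lower level we will only need $h\in\{\pm1\}^n$. Then $y'_i$ equals $u_i(x)$ or $l_i(x)$ according to the sign of $h_i$, and all $m+1$ inequalities in (3.1) are linear.

*Example 1.* A knapsack has capacity $k\ge2$. One large item has weight $k$ and profit $k-1$, and $2k$ small items have weight and profit 1. The upper level makes the large item and exactly $k$ small items available, and it minimizes the lower level profit. Packing the large item is always a seed, and its only improvement is to pack all available small items instead. Hence $\binom{2k}{k}$ solution or direction scoops are needed. The single projected scoop with $h=(-1,1,\dots,1)$ contains every seed.

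For a set $C$ of indices, let $\Sigma(C)$ be the set of sums $\sum_{i\in C}\epsilon_ia_i$ with $\epsilon_i\in\{0,\pm1\}$. The following lemma shows that a few columns approximate all the others.

**Lemma 3.1.** *Suppose that all entries of $M$ lie in $[-1,1]$, and let $0<\delta\le1$. Every set $S$ of indices has a subset $C$ with $|C|\le2D\log(4D/\delta)$ such that each $a_i$, $i\in S$, is within distance $\delta$ of $\Sigma(C)$.*

*Proof.* Choose $C\subseteq S$ maximal such that every sum $\sum_{i\in C}\epsilon_ia_i$ with $0\ne\epsilon\in\{0,\pm1\}^C$ has norm greater than $\delta$. Maximality gives the approximation property.

Let $c=|C|\ge1$. The $2^c$ subset sums lie in a cube of side $c$ and are more than $\delta$ apart. Thus $2^c\le(c/\delta+1)^D\le(2c/\delta)^D$. With $t=c/D$, this reads $2^t\le2tD/\delta$. Since $t\le2\cdot2^{t/2}$, we obtain $2^{t/2}\le4D/\delta$. ∎

## 4. Motivation

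A projected step can reach a solution without knowing which items are available. It only has to send the variables that can move to the correct bounds. We show that few variables of a lower level optimum lie strictly between their bounds, and that a short list of sign patterns describes all the others. We then deal with unbounded variables.

### 4.1. Free sets

To break ties, write $h\succ0$ if the first nonzero entry of $(d^\top h,h_1,\dots,h_n)$ is positive, and write $y'\succ y$ if $y'-y\succ0$. This is a total order.

A vector $h\in\{0,\pm1\}^n$ is *dominating* if $h\succ0$ and $Bh\le0$. A set of indices is *free* if it contains the support of no dominating vector. Let $v$ be the largest size of a free set. It depends only on $B$ and $d$.

**Lemma 4.1.** *If $B$ is an integer matrix with entries at most $\Delta\ge1$ in absolute value, then $v\le2m\log(4m\Delta)$.*

*Proof.* If $0\ne h\in\{0,\pm1\}^n$ and $Bh=0$, then $h$ or $-h$ is dominating. The columns of $B$ in a free set therefore have distinct subset sums, so $2^v\le(v\Delta+1)^m$. The calculation in Lemma 3.1 finishes the proof. ∎

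Random real columns have distinct subset sums, so the smoothed case needs a different argument.

**Lemma 4.2.** *For a $\phi$-smooth lower level, $v=O(m\Lambda)$ with probability at least $1-1/(3n)$. On the same event, this bound holds for every matrix whose entries differ from those of $M$ by at most $\varepsilon_0=1/(3D\phi(n+1)^5)$.*

*Proof.* Put $\delta=(n+1)\varepsilon_0$ and $r=\lceil2D\log(4D/\delta)\rceil=O(m\Lambda)$. We show that, with the stated probability, every set of $2r$ indices supports some $h\in\{0,\pm1\}^n$ with $Mh<-\delta\mathbf 1$. Such an $h$ is dominating for all the matrices in the statement.

Suppose that a set $T$ of $2r$ indices supports no such $h$. Take $C\subseteq T$ from Lemma 3.1, and define the upward closed set

$$U=\{a\in\mathbb R^D:\ a>s+\delta\mathbf 1\ \text{ for some } s\in\Sigma(C)\}.$$

There are at least $r$ indices $i\in T\setminus C$, and each satisfies

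$$a_i\notin U,\qquad a_i+3\delta\mathbf 1\in U. \tag{4.1}$$

The first relation holds because otherwise $s-a_i<-\delta\mathbf 1$ for some $s\in\Sigma(C)$. The second holds because $a_i$ is within $\delta$ of $\Sigma(C)$.

Now fix any set $C$ of at most $r$ indices and condition on its columns. This fixes $U$. Let $i\notin C$, and raise the coordinates of $a_i$ by $3\delta$ one at a time. Under (4.1), the point enters $U$ at some step $j$. Given the other coordinates, this confines the $j$th coordinate to an interval of length $3\delta$. Hence (4.1) has probability at most $3D\phi\delta=(n+1)^{-4}$, independently for different $i\notin C$.

There are at most $(n+1)^{2r}$ choices of $C$ and of $r$ further indices. The failure probability is therefore at most $(n+1)^{-2r}\le1/(3n)$. ∎

### 4.2. A short list of sign patterns

Call $\pi\in\{0,\pm1\}^n$ *stable* if no dominating vector $h$ satisfies $h\sqsubseteq-\pi$. In our application, $\pi_i=1$ marks a variable at its upper bound that could be lowered, and $\pi_i=-1$ marks the reverse. If $\pi$ is stable, so is every integer vector $\pi'\sqsubseteq\pi$. The following lemma applies the argument of [2] to stable vectors.

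**Lemma 4.3.** *There is a list $\mathcal P\subseteq\{\pm1\}^n$, depending only on $B$ and $d$, with*

$$|\mathcal P|\le(n+1)^{v\log(n+1)},$$

*such that every stable $\pi$ satisfies $\pi\sqsubseteq p$ for some $p\in\mathcal P$. Given $\pi$, such a $p$ can be found with $n^{O(v+1)}$ arithmetic operations. The whole list can be computed with $n^{O((v+1)\log n)}$ operations.*

*Proof.* Let $1\le i\le n+1$, and let $\kappa\in\{0,\pm1\}^n$ be supported in $\{1,\dots,i-1\}$. Define $F_i(\kappa)$ as the number of sets $T\subseteq\{i,\dots,n\}$ such that $\kappa+\sigma$ is stable for every $\sigma\in\{0,\pm1\}^n$ with support $T$. Every such $T$ is free, and $F_1(0)$ is the number $f$ of free sets. Note that $f\le(n+1)^v$. For $i\le n$,

$$F_i(\kappa)\ge F_{i+1}(\kappa+e_i)+F_{i+1}(\kappa-e_i). \tag{4.2}$$

Indeed, a set $T$ counted by either term on the right is counted on the left. If it is counted by both terms, then $T\cup\{i\}$ is also counted on the left.

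Given a stable $\pi$, start from $\kappa=0$ and process $i=1,\dots,n$. Choose $s\in\{\pm1\}$ maximizing $F_{i+1}(\kappa+se_i)$, with $s=1$ in case of a tie.

- If $\pi_i\ne-s$, set $p_i=s$ and leave $\kappa$ unchanged.
- If $\pi_i=-s$, set $p_i=-s$, replace $\kappa$ by $\kappa-se_i$, and call $i$ a *correction*.

The output satisfies $\pi\sqsubseteq p$. Throughout, $\kappa\sqsubseteq\pi$ is stable, so the empty set is counted and $F_i(\kappa)\ge1$. This count never increases, and by (4.2) each correction at least halves it. There are therefore at most $\log f$ corrections.

The set of corrections determines the whole run. Let $\mathcal P$ consist of the outputs obtained by prescribing any set of at most $\log f$ corrections. There are at most $(n+1)^{\log f}$ such sets.

For the operation counts, the free sets can be listed by adding one index at a time. Evaluating $F_i$ takes at most $f2^v$ stability tests. Each test concerns a vector with at most $\log f+v+1$ nonzero entries and is done by enumeration. ∎

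### 4.3. Unbounded variables

A positive integer $H$ is a *radius* if every seed lies in a direction scoop with $\|h\|\le H$. For a binary lower level, $H=1$ is a radius.

If $B$ is an integer matrix with entries bounded by $\Delta$, then $(2m\Delta+1)^m$ is a radius. To see this, we use the following result of [8]. Every integer kernel vector $w$ of an integer matrix with $m$ rows and entries bounded by $\Delta$ is a sum of integer kernel vectors $w'\sqsubseteq w$ with $\|w'\|_1\le(2m\Delta+1)^m$. Apply this to $[B\ I]$ and $w=(h,-Bh)$, where $h$ is a feasible improving direction. Every summand gives a feasible direction, and at least one is improving.

For real data, call $h\in\mathbb Z^n$ *minimal* if $d^\top h>0$ and no integer $z\sqsubseteq h$ with $z\ne h$ satisfies

$$d^\top z>0,\qquad Bz\le(Bh)^+. \tag{4.3}$$

Such a $z$ would be a feasible direction wherever $h$ is. Consequently, at any seed, every optimal solution of

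$$\min_h\{\|h\|_1+\|(Bh)^+\|_1:\ d^\top h>0;\ y+h\text{ is feasible for }\mathcal L(x)\} \tag{4.4}$$

is minimal. When all variable bounds are present, (4.4) is the type I scoop problem of [21], written for real data.

**Lemma 4.4.** *For a $\phi$-smooth lower level, with probability at least $1-1/(3n)$, there is an integer $H=2^{O(m\Lambda)}$ such that every minimal $h$ has $\|h\|<H$. This $H$ is a radius for every upper level, and it is computable from $M$ with $n^{O(m)}$ operations.*

*Proof.* Let $\gamma\le1$ be the smallest absolute value of a square minor of $M$. It is positive almost surely. Put $H=\lceil4n^2(D!/\gamma)^2\rceil$, and suppose that a minimal $h$ has $\|h\|\ge H$.

The vector $\bar h=(h,-Mh)$ lies in the $n$-dimensional kernel of $\bar M=[M\ I]$. It is thus a sum of at most $n$ real kernel vectors $w\sqsubseteq\bar h$ of minimal support, one of which has $\|w\|\ge H/n$. All $D\times D$ minors of $\bar M$ lie between $\gamma$ and $D!$ in absolute value. By Cramer's rule, $D+1$ entries of $w$, and hence of $\bar h$, have absolute value at least $\gamma H/(nD!)\ge4nD!/\gamma$.

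Solve $\bar M\xi=-n\mathbf 1$ with $\xi$ supported on $D$ of these positions. Cramer's rule gives $\|\xi\|\le nD!/\gamma$, so $|\xi|\le|\bar h|/4$ entrywise. Write $\xi=(\xi',\xi'')$ with $\xi'\in\mathbb R^n$, and round $h/2+\xi'$ to a nearest integer vector $z$. Then $z\sqsubseteq h$, and $z\ne h$ because $\|h\|>2$. Moreover,

$$Mz\le\tfrac12Mh-\xi''-n\mathbf 1+\tfrac n2\mathbf 1<\tfrac12Mh+\tfrac12|Mh|=(Mh)^+.$$

This implies (4.3), a contradiction.

It remains to bound $\gamma$. A random variable $X$ with density at most $\phi$ satisfies $\mathbb E|X-c|^{-1/2}\le\sqrt{8\phi}$ for every $c$. A $j\times j$ minor equals its leading $(j-1)\times(j-1)$ minor times $X-c$, where $X$ is its last diagonal entry and $c$ depends on the other entries. By induction, $\mathbb E|\det|^{-1/2}\le(8\phi)^{j/2}$. Summing over all minors gives

$$\mathbb E\,\gamma^{-1/2}\le\binom{n+D}{D}(8\phi)^{D/2}.$$

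Markov's inequality now gives $\log(1/\gamma)=O(m\Lambda)$ with the stated probability. ∎

## 5. The projected watermelon algorithm

The algorithm follows the main loop of [21, section 4], in which every scoop stays removed. We state it for finite $\mathcal W$. For infinite $\mathcal W$, Theorem 6.1(a) supplies all the scoops at once.

**Step 0 (Initialization).** Choose a radius $H$ and set $\mathcal G=\mathcal W$.

**Step 1 (Relaxation).** If $\mathcal G=\emptyset$, report that the BILP is infeasible. Otherwise let $(x,y)$ maximize (1.1) over $\mathcal G$.

**Step 2 (Lower level).** Set
$$\tilde l=\max\{l(x),y-H\mathbf 1\},\qquad \tilde u=\min\{u(x),y+H\mathbf 1\}.$$
Find the $\succ$-largest integer vector $y^*$ with $By^*\le\beta(x)$ and $\tilde l\le y^*\le\tilde u$. If $d^\top y^*=d^\top y$, return $(x,y)$ as optimal.

**Step 3 (Pattern).** Set $\pi_i=1$ if $y_i^*=\tilde u_i>\tilde l_i$, set $\pi_i=-1$ if $y_i^*=\tilde l_i<\tilde u_i$, and set $\pi_i=0$ otherwise. Use Lemma 4.3 to find $p\in\mathcal P$ with $\pi\sqsubseteq p$.

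**Step 4 (Scoop).** Set $h_i=y_i^*-y_i$ if $\tilde l_i<y_i^*<\tilde u_i$, and set $h_i=Hp_i$ otherwise. Remove $\mathcal C(h)$ from $\mathcal G$ by imposing (3.1). Go to Step 1.

## 6. Proofs of the iteration bound and correctness

We first give a deterministic bound in terms of $v$ and $H$.

**Theorem 6.1.** *Let $H$ be a radius, and put $N=(n+1)^{v\log(n+1)}(2nH)^v$.*

*(a) There is a list $\mathcal H$ of at most $N$ vectors, depending only on $B$, $d$, and $H$, such that the bilevel feasible set is exactly*
$$\mathcal W\setminus\bigcup_{h\in\mathcal H}\mathcal C(h).$$
*For a binary lower level, one may take $\mathcal H=\mathcal P$.*

*(b) If $\mathcal W$ is finite, the algorithm returns a correct answer after generating at most $N$ scoops.*

*Proof.* Let $\mathcal H$ consist of the vectors obtained from $Hp$, with $p\in\mathcal P$, by replacing at most $v$ entries with integers of absolute value less than $H$. Then $|\mathcal H|\le|\mathcal P|(1+n(2H-1))^v\le N$.

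Apply Steps 2–4 to any seed $(x,y)$. Since $H$ is a radius, $d^\top y^*>d^\top y$. For a dominating vector $g$, the point $y^*+g$ satisfies the resource constraints and $y^*+g\succ y^*$. It must therefore lie outside the box $[\tilde l,\tilde u]$. This has two consequences. First, $\pi$ is stable, so Step 3 succeeds. Second, the set $\{i:\tilde l_i<y_i^*<\tilde u_i\}$ is free, so the vector $h$ of Step 4 belongs to $\mathcal H$.

The projection of $y+h$ onto $[l(x),u(x)]$ equals $y^*$. This is immediate for coordinates strictly inside the box. Any other coordinate is sent to $\tilde u_i$ if $p_i=1$ and to $\tilde l_i$ if $p_i=-1$. That value is $y_i^*$, because either $p_i=\pi_i$ or $\tilde l_i=\tilde u_i$. Hence $(x,y)\in\mathcal C(h)$. Scoops contain only seeds, so (a) follows. In the binary case, $H=1$ and no coordinate is strictly inside the box, so $h=p$.

For (b), the set $\mathcal G$ always contains all bilevel feasible solutions. A point returned in Step 2 is not a seed, so both possible outputs are correct. Each new scoop contains a point outside all earlier scoops. No member of $\mathcal H$ can therefore be generated twice. ∎

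Our main result follows by inserting the bounds of section 4.

**Theorem 6.2.** *The radius can be chosen so that the following bounds hold for all upper levels and all $\beta,l,u$ simultaneously.*

*(a) For a $\phi$-smooth lower level, with probability at least $1-1/n$,*
$$\log N=O(m\Lambda^3+m^2\Lambda^2).$$

*(b) On the same event, $\log N=O(m\Lambda^3)$ for all instances with a binary lower level. This remains true if the entries of $B$ and $d$ are changed arbitrarily by at most $\varepsilon_0$, for example by rounding them to rational numbers.*

*(c) If $B$ is an integer matrix with entries bounded by $\Delta$ and $d$ is arbitrary, then*
$$\log N=O\big(m\log(2m\Delta)\,(\log^2n+m\log(2m\Delta))\big).$$

*In each case, the logarithm of the number of arithmetic operations needed to compute $\mathcal H$ obeys the same bound.*

*Proof.* We have $\log N=O(v\log^2n+v\log H)$. For (a), use Lemmas 4.2 and 4.4. For (b), use Lemma 4.2 and $H=1$. For (c), use Lemma 4.1 and $H=(2m\Delta+1)^m$. The operation counts follow from Lemmas 4.3 and 4.4. ∎

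For polynomially bounded $\phi$, the list is thus quasi-polynomial whenever $m$ is polylogarithmic in $n$. In the binary case it is subexponential whenever $m=o(n/\log^3n)$.

## 7. The original type I scoop problem

We now count the direction scoops that (4.4) can generate. The key fact is that minimal directions have only about $n^{1/3}$ nonzero entries. We will show that a minimal direction with $k$ nonzero entries forces $\Omega(k)$ columns into a set of probability about $k^{-2}$. That is unlikely unless $n/k^2$ is at least of order $k$.

Let $\mathcal S=\{\mu\in\mathbb R_+^D:\mathbf 1^\top\mu=1\}$. We need a standard rounding lemma.

**Lemma 7.1.** *Let $w_1,\dots,w_t\in\mathbb R^D$ have norm at most $\rho$, and let $b,\lambda\in\mathbb R^D$. Suppose that*
$$\sum_i|\mu^\top w_i|+\mu^\top b\ge0\qquad\text{for all }\mu\in\mathcal S.$$
*Then there are signs $\epsilon_i\in\{\pm1\}$ and a vector $E$ with*
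$$\sum_i\epsilon_iw_i\le b+E,\qquad\|E\|\le2D\rho,\qquad\lambda^\top E\le0.$$

*Proof.* By the minimax theorem, $\sum_i\epsilon_iw_i\le b$ for some $\epsilon\in[-1,1]^t$. Among the vectors in the cube that give the same sum, choose a vertex. At most $D$ of its entries differ from $\pm1$. Move each of them to an endpoint that does not increase $\epsilon_i\lambda^\top w_i$, and let $E$ be the change in the sum. ∎

Let $k\le n$ be a multiple of 16, and put

$$r=\lceil2D\log(64D^2n)\rceil,\qquad q=\left\lfloor\frac{k}{8D(r+1)}\right\rfloor,\qquad\eta=\frac{4D}{q}.$$

We assume $q\ge1$, which also gives $r\le k/16$. The next lemma is deterministic.

**Lemma 7.2.** *Suppose that the entries of $M$ lie in $[-1,1]$ and that some minimal $h$ has at least $k+2$ nonzero entries. Then there is $\lambda\in\mathcal S$ for which one of the following holds.*

*(A) At least $k/4$ columns $a$ satisfy $|\lambda^\top a|\le4/k^2$.*

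*(B) There are a power of two $\delta\in(1/(8Dk),1)$, a vector $\nu$ with $\mathbf 1^\top\nu=0$ and $\|\nu\|_1=1$, and a set $C$ of at most $r$ indices, such that at least $k/16$ columns $a$ outside $C$ satisfy*

$$|\lambda^\top a|\le32D\delta/k, \tag{7.1}$$

$$\|a-s\|\le\delta/2\quad\text{for some }s\in\Sigma(C), \tag{7.2}$$

$$|\nu^\top(a-s)|\le\eta\quad\text{for every }s\in\Sigma(C)\text{ with }\|a-s\|\le\delta. \tag{7.3}$$

*Proof. A list with no nonpositive signed sum.* Form a list with $|h_i|$ copies of $\operatorname{sign}(h_i)a_i$ for each $i$. Any signing of this list has sum $M(2z-h)$, where $z\sqsubseteq h$ records the copies with a plus sign. If the sum is nonpositive, then $Mz\le Mh/2$, which implies (4.3). Minimality then forces all signs to be plus.

Set aside two indices of the support. Take one copy for each, say $w$ and $w'$, and replace these two copies by the single vector $w-w'$. The new list has vectors of norm at most 2, and none of its signings has a nonpositive sum.

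*A thin direction.* Split $k$ further indices of the support into halves $S_1$ and $S_2$. Put
$$\tau_j=\min_{\mu\in\mathcal S}\sum_{i\in S_j}|\mu^\top a_i|,$$
and label the halves so that $\tau:=\tau_1\ge\tau_2$. Let $\lambda$ attain $\tau_2$. At least $k/4$ indices $i\in S_2$ satisfy $|\lambda^\top a_i|\le4\tau/k$. Call these indices *flat*.

If $\tau\le1/k$, then (A) holds. If $\tau\ge4D$, Lemma 7.1 with $b=-\tau\mathbf 1$ gives a nonpositive signed sum, which is impossible. In the remaining case, choose a power of two $\delta$ with
$$\tau/(8D)<\delta\le\tau/(4D).$$
Then $\delta$ lies in the required range, and all flat columns satisfy (7.1).

*Fine vectors.* A *short vector* is a signed sum of at most $r+1$ distinct flat columns that has norm at most $\delta$. We select short vectors in $q$ rounds. In each round, consider the linearly independent families of short vectors whose index sets are disjoint from one another and from all indices used earlier. Select a family of largest cardinality and, subject to that, of largest volume. Call the selected vectors *fine*, and put
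$$\omega(\nu)=\sum_{g\text{ fine}}|\nu^\top g|.$$
At most $qD(r+1)\le k/8$ indices are used. They are all flat, so $\omega(\lambda)\le\tau/2$.

Let $g$ be a short vector on indices that are never used. In each round, $g$ lies in the span of the selected family, since otherwise it could have been added. Its coefficients in that family have absolute value at most 1, since otherwise an exchange would increase the volume. Summing over the rounds gives

$$q\,|\nu^\top g|\le\omega(\nu)\qquad\text{for all }\nu\in\mathbb R^D. \tag{7.4}$$

*Two roundings.* Remove from the list one copy for each used index. The remaining list still contains a copy for every index in $S_1$. By Lemma 7.1, it has a signing whose sum is at most $-\tau\mathbf 1+E$, where $\|E\|\le4D$ and $\lambda^\top E\le0$.

Every signing of the fine vectors gives a signing of the removed copies. Suppose that Lemma 7.1 applied to the fine vectors with $b=\frac\tau2\mathbf 1-E$. Its error would be at most $2D\delta\le\tau/2$, and the two signings together would have a nonpositive sum. Its hypothesis must therefore fail. Thus some $\mu\in\mathcal S$ satisfies

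$$\omega(\mu)+\tau/2<\mu^\top E\le(\mu-\lambda)^\top E\le4D\|\mu-\lambda\|_1.$$

In particular, $\mu\ne\lambda$. The left side is at least $\omega(\mu)+\omega(\lambda)\ge\omega(\mu-\lambda)$. Hence $\nu=(\mu-\lambda)/\|\mu-\lambda\|_1$ has $\omega(\nu)<4D$. By (7.4), every short vector $g$ on unused indices satisfies $|\nu^\top g|\le\eta$.

*Conclusion.* At least $k/8$ flat indices are unused. Apply Lemma 3.1 to them with distance $\delta/2$, obtaining a set $C$ with $|C|\le r$. At least $k/16$ of them lie outside $C$, and their columns satisfy (7.1) and (7.2). They also satisfy (7.3), because each difference $a-s$ occurring there is a short vector on unused indices. ∎

**Theorem 7.3.** *For a $\phi$-smooth lower level, the following hold with probability at least $1-1/n$. Every minimal direction has*
$$O\big(m^2(\phi^2n\log n)^{1/3}\big)$$
*nonzero entries, and the number of minimal directions is at most*
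$$2^{O(m^3(\phi^2n)^{1/3}\Lambda^{4/3})}.$$
*For every upper level, the latter quantity bounds the number of scoops generated by the main loop of [21] with scoop problem (4.4).*

*Proof.* Let $k$ be the smallest multiple of 16 that is at least $C_0m^2(\phi^2n\log n)^{1/3}$, where $C_0$ is a large absolute constant. Since $r=O(m\log n)$, we have $q\ge1$ and $\eta=O(D^2r/k)$. If $k>n$, the support bound is trivial. Otherwise we show that (A) and (B) are unlikely.

Replace $\lambda$ and $\nu$ by nearest points of fixed $k^{-2}$-nets, in the 1-norm, of their respective ranges. Each net needs at most $(3k^2)^D$ points. The inequalities in (A), (7.1), and (7.3) remain true after the bounds $4/k^2$, $32D\delta/k$, and $\eta$ are doubled. There are now $2^{O(m\log^2n)}$ choices of $(\lambda,\nu,\delta,C)$. Fix one and condition on the columns in $C$.

Some $\lambda_j$ is at least $1/D$. A column therefore satisfies the doubled inequality of (A) with probability at most $16D\phi/k^2$.

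For (B), let $Q$ be the set of points that satisfy (7.2) and the doubled versions of (7.1) and (7.3). If $a,a'\in Q$ and $\|a-a'\|\le\delta/2$, then both are within $\delta$ of the same $s\in\Sigma(C)$. Hence

$$|\nu^\top(a-a')|\le4\eta. \tag{7.5}$$

The identity $\sum_i(\lambda_i\nu_j-\lambda_j\nu_i)=\nu_j$ shows that some coordinates $i\ne j$ satisfy
$$\psi:=|\lambda_i\nu_j-\lambda_j\nu_i|\ge D^{-2}.$$
Label them so that $\lambda_i\ge\lambda_j$, and fix all other coordinates of $a$. Parametrize the resulting plane by $\lambda^\top a$ and the $j$th coordinate. The area element is $1/\lambda_i$.

On a line where $\lambda^\top a$ is constant, changing the $j$th coordinate by $t$ moves $a$ a distance $|t|$ and changes $\nu^\top a$ by $\pm\psi t/\lambda_i$. Divide $[-1,1]$ into $4/\delta$ intervals of length $\delta/2$. By (7.5), the admissible values in each interval have diameter at most $4\eta\lambda_i/\psi$. Consequently,

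$$\Pr(a\in Q)\le\phi^2\cdot\frac1{\lambda_i}\cdot\frac{128D\delta}{k}\cdot\frac4\delta\cdot\frac{4\eta\lambda_i}{\psi}=O\!\left(\frac{\phi^2m^6\log n}{k^2}\right).$$

The scale $\delta$ has canceled. Let $\chi$ be a bound of this order for both (A) and (B). For large $C_0$ we have $16en\chi/k\le1/2$. By independence, the probability that $k/16$ columns satisfy the conditions is at most

$$\binom{n}{k/16}\chi^{k/16}\le2^{-k/16}.$$

For large $C_0$, a union bound over the $2^{O(m\log^2n)}$ choices gives probability at most $1/(3n)$. Outside this event, Lemma 7.2 limits every minimal direction to $k+1$ nonzero entries.

On the event of Lemma 4.4, there are then at most $(2nH)^{k+1}$ minimal directions, which is the stated bound. The main loop generates only minimal directions and never generates one twice. ∎

For a binary lower level, Theorem 7.3 says that local optimality with respect to $O(m^2(\phi^2n\log n)^{1/3})$ simultaneous flips implies global optimality, for all $\beta,l,u$. The hierarchy of [16] is therefore exact at that level.

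## 8. Comparison with previous algorithms

Our lower bounds use *interdiction instances*. In these, $x\in\{0,1\}^n$ marks the available items, $l=0$, $u=x$, the capacities $\beta$ are constant, and the upper level minimizes $d^\top y$. For $B\ge0$, the basic interdiction cut [11] is
$$d^\top y\ge\sum_id_i\hat y_ix_i,\qquad\text{where }\hat y\in\{0,1\}^n\text{ and }B\hat y\le\beta.$$

Call a seed *critical* if its upper level objective is strictly better than the optimal value. An algorithm that enforces lower level optimality only through a given class of cuts must remove every critical seed with those cuts. This holds however it solves its single level relaxations.

For $1\le\phi\le\sqrt n$, consider the following $\phi$-smooth distribution. The profits and resource coefficients of the first $\lceil n/2\rceil$ items are uniform on $[0,1]$, and those of the other items are uniform on $[0,1/\phi]$. For $\phi=1$, all coefficients are uniform on $[0,1]$.

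**Theorem 8.1.** *Under this distribution, the following hold with probability tending to one as $n\to\infty$.*

*(a) Some interdiction instance needs $2^{\Omega(n)}$ solution scoops to remove its critical seeds.*

*(b) Some interdiction instance needs $2^{\Omega((\phi^2n)^{1/3})}$ cuts to remove its critical seeds, even if solution scoops, direction scoops, and basic interdiction cuts are all allowed.*

*Proof.* (a) Put $k=\lfloor n/10\rfloor$. With probability tending to one, there is a set $G$ of $2k$ items with profit at least $1/2$. Let the upper level make exactly $k$ items of $G$ available and no others, and set all capacities to $k$. All available items fit, so the optimal value $\zeta$ is at least $k/2$.

For each $x$, start from $y=x$ and remove items until the profit first drops below $\zeta$. This gives a critical seed with $d^\top y\ge\zeta-1$. A solution scoop containing it has $\hat y\le x$, and $\hat y$ has more than $k/2-1$ items. A fixed set of $s$ items is available for at most a fraction $2^{-s}$ of all $x$. Hence at least $2^{k/2-1}$ scoops are needed.

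(b) Let $w$ be the first row of $B$, and put $k=\lfloor(\phi^2n)^{1/3}/16\rfloor$. For large $n$ we have $k\ge2\phi$. With probability tending to one, some item $b$ in the first half has $w_b,d_b\ge1/2$. Call an item $i$ in the second half *small* if

$$\frac{w_b}{2k}<w_i\le\frac{w_b}{k},\qquad\frac{d_b}{k}<d_i\le\frac{2d_b}{k}.$$

Given the first half, these events are independent and each has probability at least $\phi^2/(8k^2)$. The expected number of small items exceeds $128k$. With probability tending to one, there is thus a set $G$ of $32k$ small items.

Let the upper level make $b$ and exactly $k$ items of $G$ available, and no others. Set $\beta_1=w_b$ and all other capacities to $n$. The $k$ available small items fit and have total profit greater than $d_b$. Hence $(x,e_b)$ is a critical seed for every $x$. Every better lower level solution omits $b$ and contains more than $k/2$ small items.

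Consider a cut that removes one of these seeds. Let $Y$ be the set of items of $G$ in the support of $\hat y$, or of $e_b+h$ for a direction scoop. The weight of $Y$ is at most $w_b$, so $|Y|<2k=|G|/16$. The cut removes $(x,e_b)$ only if more than $k/2$ of the $k$ available small items lie in $Y$. For a uniformly random $x$, this has probability at most $2^k16^{-k/2}=2^{-k}$. At least $2^k$ cuts are therefore needed. ∎

Theorems 7.3 and 8.1(b) match in their dependence on both $n$ and $\phi$, up to logarithmic factors in the exponent. Our last result shows that the list in Theorem 6.2(c) cannot be made polynomial.

**Theorem 8.2.** *For infinitely many $n$, there is an interdiction instance with $m=1$ and integer weights at most $n$ in which $n^{\Omega(\log n/\log\log n)}$ projected scoops are needed to remove all seeds.*

*Proof.* For large $K$, put $s=\lfloor K/\log(K+1)\rfloor$ and $L=sK2^K$. Take $s$ complete binary search trees, numbered $0,\dots,s-1$, each on the keys $1,\dots,2^K-1$. The node with key $i$ in tree $j$ is an item of weight $(K+1)^j$ and profit $L(K+1)^j+i$.

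For $t\in\{0,\dots,2^K-1\}^s$, let $x^t$ make available the $K$ nodes of each tree $j$ that are visited in a search for $t_j+1/2$. Let $y^t$ pack those with key greater than $t_j$. If the capacity equals the weight of $y^t$, then $y^t$ is the unique optimum. Indeed, the available keys sum to less than $L$, so an optimum fills the capacity. The digits of the capacity in base $K+1$ then fix the number of items from each tree, and the largest keys are best.

The pair (weight, profit) of $y^t$ takes at most $2^KL$ values. Some pair $(\beta,\zeta)$ is therefore shared by at least $2^{K(s-2)}/(sK)$ vectors $t$. Here $\beta>0$, since only one $t$ has $y^t=0$. Fix the capacity at $\beta$, and add an always available item $b$ of weight $\beta$ and profit $\zeta-1/2$. Let the upper level choose the other available items freely.

For each of the selected $t$, the point $(x^t,e_b)$ is a seed whose only improvement is $y^t$. A projected scoop containing it has $h_i>0$ on the items of $y^t$ and $h_i\le0$ on the other available items. Two different vectors $t$ impose opposite requirements at a node where their searches separate. Each selected $t$ thus needs its own scoop. Finally, $n=s(2^K-1)+1$, and all weights are at most $2^K\le n$. ∎

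## 9. Conclusions

We have compared three scoops for bilevel integer programs with few resource constraints. For fixed $m$ and $\phi$, against an adversarial upper level, improving solutions can require exponentially many cuts on smooth data. The improving directions of the watermelon algorithm reduce the exponent to about $n^{1/3}$, and this is tight. Projecting the step onto the variable bounds reduces the count to a quasi-polynomial, although the worst-case problem is $\Sigma_2^p$-hard.

These bounds count distinct scoops. They do not bound the nodes of a branch-and-bound tree that enforces the scoops, and the relaxations remain NP-hard. We report no computational experiments, and the pattern rule of Lemma 4.3 was designed for the proof rather than for speed. Two questions remain: whether a polynomial time rule achieves a similar count, and whether polynomially many projected scoops suffice in the smoothed model.
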